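\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf{1}}
\begin{document}

\title{Learning-based Scheduling for Accurate and Fresh Tracking\\ of Mixing Markov Objects with Unknown Blind Spots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $K$ sources that watch $N$ objects and share one channel to a monitoring station. The objects move as independent Markov chains, unaffected by the schedule, with a known bound $\tau$ on their mixing times. An update is lost with a probability that depends only on its source. A delivered update either shows the exact state of an object or misses it, with a probability that depends on the source and the state. Each object has a known number $S$ of states that may be visible, and any finite number of blind states. All probabilities are unknown. For rewards that depreciate with the Age-of-Information by a known factor $d<1$, we give an optimistic policy with regret $\tilde O\big(N\,\mathrm{poly}(K,S,\tau,\frac1{1-d})\sqrt T\big)$ against the best adaptive scheduler. The bound needs no observability condition and no minimum detection probability, and it does not depend on the number of blind states. Its orders in $N$ and $T$ are optimal up to logarithms. The guarantee is statistical; we do not claim computational efficiency. Finally, if losses may also depend on the state, then already for one object the worst-case regret of every policy is at least $T/(64\tau)$ whenever $2\tau+4\le T\le K^\tau/16$.
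\end{abstract}

\section{Introduction}
IoT monitoring systems need information that is both correct and recent, and they are often deployed before anyone knows how well their sensors perform. Gudwani \cite{gudwani} posed this as a learning problem. One of $K$ sources is scheduled in each slot. Source $k$ gets its update through with an unknown probability $p_k$, and the update is accurate with an unknown probability $q_k$. The station can tell accurate updates from inaccurate ones. Its reward is the accuracy of the latest update, depreciated according to the Age-of-Information (AoI).

The motivating example in \cite{gudwani} is a set of cameras that photograph a moving object from different positions. The motion does not enter that model, since accuracy is i.i.d.\ over time. In the example itself, the best camera depends on where the object is, and the scheduler learns where it is only from earlier accurate updates. Suppose that the object stays put or advances one step at random on a ring of $K$ cells, and that camera $k$ reliably covers cells $k$ and $k+1$. A fixed camera sees the object in a fraction $2/K$ of the slots. A scheduler that follows the object never loses it after the first sighting.

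We ask whether a scheduler can learn to follow objects when their motion, the coverage of the cameras and the channels are all unknown. The obstacle is that the data are missing not at random. A miss may mean that the object was elsewhere or that the camera is poor, and parts of the state space may be invisible to every camera. In general the parameters cannot be recovered from any amount of data. For instance, if positions are i.i.d.\ with law $\pi$ and camera $k$ detects position $x$ with probability $q_k(x)$, then only the products $\pi(x)q_k(x)$ are identifiable.

We show that the optimal schedule can nevertheless be learned at polynomial cost when the motion mixes. The reason is a feature of the feedback in \cite{gudwani}. Losses say nothing about the object, and accurate updates are recognized as such, so only one informative outcome is ambiguous.

\subsection{Our Contributions}
We consider $N$ independent, uncontrolled Markov objects with mixing time at most $\tau$ and $S$ possibly visible states each. The numbers $\tau$ and $S$, the reward function and the horizon $T$ are known.
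\begin{enumerate}
\item[--] We show that changing the information about one object changes the optimal total reward by $O(S\tau(\tau+\frac{1}{1-d}))$, whatever the horizon and the number of objects (Theorem \ref{thm:oracle}).
\item[--] We prove that an optimistic policy has regret $\tilde O(N\,\mathrm{poly}(K,S,\tau,\frac1{1-d})\sqrt T)$ along a single trajectory, against the best adaptive policy (Theorem \ref{thm:main}). Detection probabilities may vanish, and the number of blind states is arbitrary. The orders in $N$ and $T$ are optimal up to logarithms (Theorem \ref{thm:lower}).
\item[--] As a special case, we obtain $\tilde O(\sqrt T)$ regret for mixing restless Markov bandits with polynomial dependence on the number of arms (Corollary \ref{cor:restless}).
\item[--] We prove that no polynomial guarantee is possible once a second ambiguous outcome is allowed (Theorem \ref{thm:hard}).
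\end{enumerate}

\subsection{Related Work}
Learning for information freshness is studied in \cite{gudwani,li,fatale,atay} for i.i.d.\ outcomes and in \cite{wang26} for drifting channels. In these models, the content of an update does not tell the scheduler where to look next. Scheduling with state-dependent detection is studied in \cite{kalor,pull}. Our sensing model is essentially that of Kal{\o}r and Popovski \cite{kalor}, who assume known parameters and leave learning outside their scope. To our knowledge, no polynomial regret bound was known for it, even with one object.

In a restless Markov bandit, the chosen arm is always observed. Ortner et al.\ \cite{ortner} obtain $\tilde O(\sqrt T)$ regret against the optimal policy, with a factor exponential in the number of arms. Wang et al.\ \cite{whl} obtain polynomial factors at the rate $\tilde O(T^{2/3})$ for a class of birth--death chains.

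Our system is a partially observable Markov decision process (POMDP). Polynomial guarantees for episodic POMDPs are known under revealing conditions, which require different hidden-state distributions to produce quantitatively different observations \cite{omle}. Even multi-step revealing POMDPs do not admit polynomial regret bounds below the order $T^{2/3}$ \cite{chenlb}. Guarantees along a single trajectory use conditions of the same kind \cite{xiong,russo2}, sometimes with a known observation model \cite{russo1}. Our systems need not satisfy any such condition. Among works on missing states, \cite{impaired} treats randomly delayed or dropped observations, \cite{atst} lets the observation probability depend on the action but not on the state, and \cite{miss} allows dependence on the state under identifiability assumptions.

Several of our tools are borrowed. The policy is a version of optimistic maximum likelihood \cite{omle}. The likelihood bound is the usual one for that method, and Lemma \ref{lem:potential} is a variant of its $\ell_1$ eluder argument. The kernel in Lemma \ref{lem:forget} is a standard Markov representation of a conditioned flow \cite{delmoral}. Theorem \ref{thm:hard} combines the parity and combination-lock constructions of \cite{mossel,lock}. The main new ingredients are Theorem \ref{thm:oracle} and the two-sided linearization of the filter in Lemmas \ref{lem:forget} and \ref{lem:linear}.

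\section{Problem Setup}
\subsection{System Model}
Time is slotted, and $[n]=\{1,\dots,n\}$. An \emph{object model} is a tuple $\theta=(\mathcal X,\mu_0,M,q)$. Here $\mathcal X\supseteq[S]$ is a finite state space, $\mu_0$ is an initial law and $M$ is a transition matrix. Source $k$ measures state $x$ accurately with probability $q_k(x)\in[0,1]$. States outside $[S]$ are \emph{blind}, meaning that $q_k(x)=0$ for all $k$. We set $q_0=0$ and $Q_k=\mathrm{diag}(q_k)$.

An \emph{instance} $\nu=(p,\theta_1,\dots,\theta_N)$ consists of $p\in[0,1]^K$ and one model for each object. The states $X_i(t)$ evolve as independent chains, unaffected by the schedule.

In slot $t$ the scheduler picks a source $k(t)$. Its update is delivered with probability $p_{k(t)}$, independently of everything else. The \emph{effective action} $a_t$ is $k(t)$ if the update is delivered and $0$ otherwise. Object $i$ is \emph{hit} if $U_i(t)<q_{i,a_t}(X_i(t))$, where the $U_i(t)$ are independent and uniform on $[0,1]$. We put $O_i(t)=X_i(t)$ on a hit and $O_i(t)=\bot$ otherwise. The scheduler observes $a_t$ and $O_1(t),\dots,O_N(t)$. Table \ref{tab:notation} collects the notation.

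\begin{assumption}[Mixing]\label{as:mix}
For every object, any two rows of $M^\tau$ are within total variation distance $1/2$.
\end{assumption}
Every irreducible aperiodic chain satisfies this when the integer $\tau$ is at least its mixing time.

\begin{table}[h]
\centering
\caption{Notation}\label{tab:notation}
\begin{tabular}{|c|l|}\hline
\textbf{Symbol}&\textbf{Description}\\\hline\hline
$K$, $N$& Numbers of sources and objects\\\hline
$S$& Number of states of an object that may be visible\\\hline
$p_k$& Delivery probability of source $k$\\\hline
$q_k(x)$& Probability that source $k$ measures state $x$ accurately\\\hline
$\tau$& Bound on the mixing times\\\hline
$d$, $L$& Depreciating factor $d\in[0,1)$, and $L=1/(1-d)$\\\hline
\end{tabular}
\end{table}

\subsection{Performance Metric}
\begin{defn}[Reward]\label{def:reward}
The reward in slot $t$ is $r(t)=\sum_ir_i(t)$, where $r_i(1)=0$ and $r_i(t+1)=\Phi_i(r_i(t),a_t,O_i(t))$. Each $\Phi_i$ takes values in $[0,1]$ and is $d$-Lipschitz in its first argument.
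\end{defn}
The main example is
\begin{equation}\label{eq:af}
r_i(t+1)=\begin{cases}1&\text{if object $i$ is hit in slot $t$,}\\0&\text{if the update is delivered but misses object $i$,}\\ d\,r_i(t)&\text{if the update is lost.}\end{cases}
\end{equation}
This is the accuracy of the latest update multiplied by $d^{\,\mathrm{AoI}-1}$. With one object and one state it gives the system of \cite{gudwani}. Replacing $0$ by $d\,r_i(t)$ describes a station that keeps its last accurate image.

\begin{defn}[Cumulative Regret]
A policy $\mathcal P$ chooses each source from past observations, possibly at random. Its regret on an instance is
\[
\mathcal R_{\mathcal P}(T)=\sup_{\mathcal P'}\E^{\mathcal P'}\sum_{t=1}^Tr(t)-\E^{\mathcal P}\sum_{t=1}^Tr(t).
\]
\end{defn}

\subsection{Goal}
The scheduler knows $N,K,S,\tau$, the functions $\Phi_i$ and the horizon $T\ge2$. It knows none of the probabilities and does not know how many blind states there are. We want small regret on every instance that satisfies Assumption \ref{as:mix}.

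\subsection{Oracle Policy}
The oracle knows the instance, but it sees the objects only through the updates that it schedules. For $x\in[S]$, write $\mu_x=M(x,\cdot)$. The \emph{filter} of an object under a model $\theta$ is the row vector defined by $b(1)=\mu_0$ and
\begin{equation}\label{eq:filter}
b(t+1)=\mu_x\ \text{ after a hit at }x,\qquad b(t+1)=\frac{b(t)(I-Q_{a_t})M}{1-b(t)Q_{a_t}\one}\ \text{ otherwise.}
\end{equation}
If the denominator vanishes, we use $b(t)M$. The vector $b(t)Q_{a_t}$ is supported on $[S]$ and lists the predicted hit probabilities.

The likelihood factors over objects. Given the history, their states are therefore independent, with laws given by their true filters. The \emph{information state} is $s=(b_i,r_i)_{i\in[N]}$, and we call $(b_i,r_i)$ its $i$th coordinate. By dynamic programming \cite{sondik}, the optimal expected reward over $n$ slots satisfies
\begin{equation}\label{eq:dp}
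V^\nu_0=0,\qquad V_n^\nu(s)=\sum_ir_i+\max_k\E_\nu\big[V^\nu_{n-1}(s_{\rm next})\mid s,k\big].
\end{equation}
The oracle schedules a maximizing source.

\section{Main Results and Discussion}
Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line. All proofs are in the appendix.

\subsection{Characterization of Oracle Policy}
Searching for one lost object can make the scheduler lose the others, so one might expect the cost of recovery to be exponential in $N$. Our first result rules this out.

\begin{thm}\label{thm:oracle}
Let $\nu$ satisfy Assumption \ref{as:mix}. If the information states $s$ and $s'$ differ in only one coordinate, then for every $n$,
\[
|V_n^\nu(s)-V_n^\nu(s')|\le B:=CS\tau(\tau+L).
\]
\end{thm}

\subsection{Scheduling Policy}
Set
\[
\epsilon=(2NS\tau T^3)^{-2},\qquad H=\tau\lceil\log_2(1/\epsilon)\rceil,\qquad J=K(H+1)(S+1).
\]
A model that satisfies Assumption \ref{as:mix} has a unique stationary law $\pi$. We call it \emph{regular} if $q<1$ everywhere and if $\mu_0$ and all rows of $M$ are entrywise at least $\epsilon\pi$. The true models need not be regular.

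The \emph{pair table} of a model $\theta$ is the $J\times S$ matrix
\begin{equation}\label{eq:table}
W^\theta\big((k,l,x),y\big)=(\mu_xM^l)(y)\,q_k(y),\qquad k\in[K],\ 0\le l\le H,\ 0\le x\le S,\ y\in[S].
\end{equation}
For $x\in[S]$, an entry is the probability that source $k$ would see the object at $y$ exactly $l+1$ slots after it was at $x$, whatever happens in between.

Partition $[0,1]^{J\times S}$ into cubes of side $\epsilon$. From each cube that contains the table of a regular model, select one such model. Let $\Theta$ be the set of selected models. It depends only on $N,K,S,\tau,T$, and $|\Theta|\le\epsilon^{-JS}$. Put
\[
\beta=JS\log(1/\epsilon)+\log(4NKT^2),\qquad m=\lceil\sqrt{T/\beta}\,\rceil .
\]
Let $\Lambda_{i,t}(\theta)$ be the product of the probabilities that the filter under $\theta$ assigned to $O_i(1),\dots,O_i(t-1)$, given the effective actions. Let $s^\nu(t)$ be the information state computed from the actual history under $\nu$. Algorithm \ref{alg} periodically selects the most favorable instance that fits the data and imitates its oracle.

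\begin{algorithm}[h]
\caption{Optimistic Tracking (OT)}\label{alg}
\begin{algorithmic}[1]
\STATE Split the $T$ slots into blocks of length $m$, the last possibly shorter.
\FOR{each block, with first slot $t$ and length $n$}
\STATE For each object $i$, set $\mathcal C_i=\{\theta\in\Theta:\Lambda_{i,t}(\theta)\ge e^{-\beta}\max_{\theta'\in\Theta}\Lambda_{i,t}(\theta')\}$.
\STATE For each source $k$, set $\mathcal I_k=\{x\in[0,1]:T_k(x-\hat p_k)^2\le\beta\}$. Here $T_k$ counts its uses so far and $\hat p_k$ is its empirical delivery rate ($0$ if unused).
\STATE Choose $\tilde\nu\in\prod_k\mathcal I_k\times\prod_i\mathcal C_i$ to maximize $V_n^{\tilde\nu}(s^{\tilde\nu}(t))$.
\STATE Follow the $n$-slot oracle of $\tilde\nu$ from $s^{\tilde\nu}(t)$. Break all ties by a fixed rule.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Analytical Results}
Table \ref{tab:results} summarizes the bounds.

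\begin{table}[h]
\centering
\caption{Worst-case regret under Assumption \ref{as:mix}}\label{tab:results}
\begin{tabular}{|l|l|l|}\hline
\textbf{System}&\textbf{Policy}&\textbf{Regret}\\\hline\hline
As in Section II& OT& $\tilde O(NK^{3/2}S^3\tau^{9/2}(\tau+L)\sqrt T)$\\\hline
As in Section II, reward \eqref{eq:af}& Any& $\Omega((1-d)N\sqrt{KT})$ for $T>K\ge2$\\\hline
Two ambiguous outcomes, reward \eqref{eq:af}& Any& $\Omega(T/\tau)$ for $2\tau+4\le T\le K^\tau/16$\\\hline
\end{tabular}
\end{table}

\begin{thm}[Performance of OT]\label{thm:main}
Let $\ell=\log(2NKS\tau T)$. For every reward as in Definition \ref{def:reward} and every instance that satisfies Assumption \ref{as:mix},
\[
\mathcal R_{\rm OT}(T)\le C\,N\,K^{3/2}S^3\,\tau^{9/2}(\tau+L)\,\ell^4\sqrt T .
\]
\end{thm}

\noindent\textit{Proof Outline for Theorem \ref{thm:main}:} By optimism and Theorem \ref{thm:oracle}, the regret is controlled by the errors that the selected models make in predicting hits. Each selected model predicts well on past schedules. We must show that it can only rarely predict badly on the next one, although there are exponentially many schedules and \eqref{eq:filter} is nonlinear.

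The nonlinearity arises because, after a miss, the filter subtracts the mass that it expected to detect. In the analysis we subtract the mass that the \emph{true} model expected to detect. The resulting signed filter is linear in the pair table. We prove that its cumulative error and that of the actual filter bound each other, up to polynomial factors and a boundary term, on the schedule actually played. Prediction errors thus behave like seminorms on a space of polynomial dimension, and a volume argument bounds their sum. \hfill$\square$

\begin{cor}[Restless Markov bandits]\label{cor:restless}
Consider $K$ independent chains on $[S]$ that satisfy Assumption \ref{as:mix}. Pulling an arm reveals its state and pays a known $[0,1]$-valued function of that state. There is a policy whose regret against the optimal adaptive policy is $\tilde O(K^{5/2}S^3\tau^{11/2}\sqrt T)$.
\end{cor}
This is Theorem \ref{thm:main} with $N=K$, $p_k=1$, $q_{i,k}=\one\{i=k\}$, $d=0$ and horizon $T+1$. The same bound holds if a pull may fail, revealing and paying nothing, with an unknown state-dependent probability.

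We now turn to limits that apply to every policy.

\begin{thm}[Lower bound on any policy]\label{thm:lower}
Take the reward \eqref{eq:af}, any $N,S,\tau\ge1$, and $T>K\ge2$. For every policy $\mathcal P$, some instance satisfying Assumption \ref{as:mix} has $\mathcal R_{\mathcal P}(T)\ge c(1-d)N\sqrt{KT}$.
\end{thm}

\begin{thm}[Two ambiguous outcomes]\label{thm:hard}
Take the reward \eqref{eq:af} and enlarge the model in either of the following ways:
\begin{enumerate}
\item[(a)] the delivery probability may depend on the state as well as on the source;
\item[(b)] a delivered update that misses the object carries one extra bit, whose law depends on the source and the state.
\end{enumerate}
Let $N=1$, $S=3$, $K\ge2$, $\tau\ge2$ and $2\tau+4\le T\le K^\tau/16$. For every policy $\mathcal P$, some instance satisfying Assumption \ref{as:mix}, with $4\tau$ blind states, has $\mathcal R_{\mathcal P}(T)\ge T/(64\tau)$.
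\end{thm}

\begin{remark}
Take $K=2$ and $T=2^\tau/16$, and let $\tau$ grow. Theorem \ref{thm:hard} then excludes every bound of the form $\mathrm{poly}(\tau)\,T^{1-\gamma}$ with $\gamma>0$. Thus mixing and uncontrolled motion alone do not explain Theorem \ref{thm:main}. One ambiguous outcome permits polynomial regret bounds, and two do not.
\end{remark}

\section{Conclusions}
A scheduler can learn to track independent mixing Markov objects with $\tilde O(N\sqrt T)$ regret and polynomial dependence on $K,S,\tau,L$, even when neither the motion nor the sensors can be identified. This requires state-independent losses and updates that either reveal an object or miss it. We do not claim that the exponents of $K,S,\tau,L$ are optimal. The policy uses a non-explicit finite set of models and exact planning, so an efficient implementation remains open. We also do not know whether the dependence on the mixing time can be removed.

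\section{Appendix}
We write $\|\cdot\|$ for the $\ell_1$ norm of a row vector, $\TV$ for total variation distance, and $e_x$ for the point mass at $x$. Assumption \ref{as:mix} gives
\begin{equation}\label{eq:mix}
\|uM^n\|\le2^{-\lfloor n/\tau\rfloor}\|u\|\qquad\text{whenever }u\one=0.
\end{equation}
If two laws on $[S]\cup\{\bot\}$ have restrictions $f,f'$ to $[S]$, their total variation distance lies between $\|f-f'\|/2$ and $\|f-f'\|$.

When object $i$ is singled out, $\omega$ denotes all the other randomness, in all slots. It consists of the channel states of all sources, the variables $X_{i'}(t),U_{i'}(t)$ for $i'\ne i$, and any randomization of the policy. Let
\[
\mathcal G_t=\sigma(\omega,O_i(1),\dots,O_i(t-1)).
\]
Then $a_t$ is $\mathcal G_t$-measurable. Since $\omega$ is independent of $(X_i,U_i)$, the law of $X_i(t)$ given $\mathcal G_t$ is still the true filter. Moreover, $\mathcal G_t$ determines the effective actions that would be used from slot $t$ on if object $i$ were never hit again. We call this sequence the \emph{blind continuation}.

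For a fixed sequence of effective actions, indexed from $0$, write
\[
D_j=Q_{a_j},\qquad F_{l:j}=(I-D_l)M\cdots(I-D_{j-1})M,\qquad F_{l:l}=I.
\]
From the law $b$ at time $l$, the probability of no hit before time $j$ is $bF_{l:j}\one$. On that event the filter is the normalization of $bF_{l:j}$. Both this filter and $bM^{j-l}$ dominate $bF_{l:j}$ entrywise, so
\begin{equation}\label{eq:escape}
\TV\Big(\frac{bF_{l:j}}{bF_{l:j}\one},\,bM^{j-l}\Big)\le1-bF_{l:j}\one .
\end{equation}

\subsection{Proof of Theorem \ref{thm:oracle}}
\begin{proof}
Fix an object $i$ and a maximal horizon. Let $B_0<\infty$ be the supremum of $V_n(s)-V_n(s')$ over all $n$ up to that horizon and all $s,s'$ that differ only in coordinate $i$. For such a pair, denote the two filters of object $i$ by $b$ and $b'$. Slots are indexed from $0$.

\emph{Step 1: Close filters.} Let $\delta=1/100$. We claim that
\begin{equation}\label{eq:close}
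\TV(b,b')\le\delta\quad\Longrightarrow\quad V_n(s)-V_n(s')\le L+B_0/2 .
\end{equation}
Changing $r_i$ alone changes the reward of any observation-based policy by at most $\sum_jd^j=L$. It therefore suffices to prove the bound $B_0/2$ when the two values of $r_i$ agree.

Run the oracle from $s$, producing information states $s_j$. Let $s'_j$ be computed from $s'$ with the same observations. Use the oracle's action as a candidate in \eqref{eq:dp} at $s'_j$. The laws of the next observation under $s_j$ and $s'_j$ differ only for object $i$, whose observation affects only coordinate $i$. Hence, conditionally on the observed past,
\[
V_{n-j}(s_j)-V_{n-j}(s_j')\le\E\big[V_{n-j-1}(s_{j+1})-V_{n-j-1}(s'_{j+1})\big]+B_0\,\E\|(b_j-b'_j)Q_{a_j}\|.
\]
Along the blind continuation put $\rho_j=bF_{0:j}\one$ and $f_j=bF_{0:j}D_j$, and define $\rho'_j,f'_j$ from $b'$ in the same way. Iterate the inequality until object $i$ has been hit, or $\rho'_j<\sqrt\delta$, or $j=n$. This is a stopping time of the observations. After a hit the two information states coincide, and at $j=n$ both values vanish.

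Now condition on $\omega$. By linearity, $|\rho_j-\rho'_j|\le\delta$ and $\sum_j\|f_j-f'_j\|\le2\delta$. Also $\sum_j\|f_j'\|\le1$. The iteration ends with no hit and $\rho_j'<\sqrt\delta$ with probability at most $\sqrt\delta+\delta$, and the remaining difference is then at most $B_0$. While $\rho'_j\ge\sqrt\delta$, the error in slot $j$ is incurred with probability $\rho_j$, and
\[
\rho_j\|(b_j-b'_j)D_j\|=\Big\|f_j-\frac{\rho_j}{\rho'_j}f'_j\Big\|\le\|f_j-f'_j\|+\sqrt\delta\,\|f'_j\|.
\]
The total is at most $(3\delta+2\sqrt\delta)B_0\le B_0/2$. This proves \eqref{eq:close}.

\emph{Step 2: A simulated object.} Let $b,b'$ be arbitrary, and put $h=12\tau$. A scheduler at $s'$ can privately simulate an independent copy of object $i$ with initial law $b$. It runs the oracle for $s$ on the real channel, the real objects $i'\ne i$ and the copy. Let $s_j$ be the information state of that system, and let $s'_j$ be the real one. They differ only in coordinate $i$, so their rewards differ by at most $1$ per slot. If $n\le3h$, this already gives $V_n(s)-V_n(s')\le3h$.

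Otherwise, let $\zeta$ be the first $j$ with $\TV(b_j,b'_j)\le\delta$. Step 3 shows that $\Prob(\zeta\le3h)\ge\eta:=2^{-24}/(hS)$. Given all real and simulated observations, the $N+1$ hidden states are independent, with laws given by their filters. In this filtration, accumulated reward plus $V_{n-j}$ is therefore a martingale for the simulated system and a supermartingale for the real one. Stopping at $\min\{\zeta,3h\}$ and applying \eqref{eq:close} gives
\[
V_n(s)-V_n(s')\le3h+L+(1-\eta/2)B_0 .
\]
Taking the supremum yields $B_0\le2(3h+L)/\eta\le CS\tau(\tau+L)$.

\emph{Step 3: The filters meet.} Run the above strategy for all $3h$ slots. Its effective actions are independent of the real object $i$. Write $(X_j,U_j)$ for the variables of the copy, and put $\delta_0=2^{-12}$. By \eqref{eq:mix}, any two laws are within $\delta_0$ after $h$ transitions. Let $A$ be the event that the copy is hit during $[h,3h)$.

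Suppose first that $\Prob(A)\ge2^{-10}$. Let $\lambda_j=b'M^j$ and $\eta_0=\delta_0/(2hS)$. Call a hit of the copy at time $j$ and state $y$ \emph{light} if $\lambda_j(y)q_{a_j}(y)<\eta_0$. A light hit implies that $X_j\in[S]$ and $U_j\lambda_j(X_j)<\eta_0$. If $X_h$ had law $\lambda_h$, this event would have probability at most $S\eta_0$ for each $j\ge h$. The actual law of $X_h$ is within $\delta_0$ of $\lambda_h$. So a light hit occurs during $[h,3h)$ with probability at most $2hS\eta_0+\delta_0=2^{-11}$.

With probability at least $2^{-11}$, the copy therefore has a first hit $(j,y)$ in this interval that is not light. Given the whole simulated system, the real object is then hit at the same $(j,y)$ with probability $\lambda_j(y)q_{a_j}(y)\ge\eta_0$. In that case both filters become $\mu_y$. Hence $\Prob(\zeta\le3h)\ge2^{-11}\eta_0=\eta$.

Suppose now that $\Prob(A)<2^{-10}$. Let $\mathcal H$ be generated by $\omega$ and the observations of the copy before time $h$. Let $\bar a$ consist of the effective actions before time $h$, followed by the blind continuation for the copy. This sequence is $\mathcal H$-measurable, and it is the actual sequence outside $A$. Let $\bar b'_j$ be the filter of the real object when it is observed under $\bar a$. Let $A'$ be the event that it is hit under $\bar a$ during $[2h,3h)$.

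Given $\mathcal H$, the laws of the copy and the real object at time $2h$ are within $\delta_0$. A hit of the copy under $\bar a$ during $[2h,3h)$ implies $A$. Thus $\Prob(A')\le\Prob(A)+\delta_0$. By \eqref{eq:escape},
\[
\E\big[\one_{A^c}\TV(b_{3h},b_hM^{2h})\big]\le\Prob(A),\qquad \E\,\TV(\bar b'_{3h},\bar b'_{2h}M^h)\le2\Prob(A').
\]
Since $\TV(b_hM^{2h},\bar b'_{2h}M^h)\le\delta_0$, we obtain
\[
\E\,\TV(b_{3h},b'_{3h})\le2\Prob(A)+2\Prob(A')+\delta_0\le19\cdot2^{-12}<\delta/2 .
\]
Markov's inequality gives $\Prob(\zeta\le3h)\ge1/2\ge\eta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
We need three lemmas. Put $n_0=4\tau(1+\lceil\log_2(2/\epsilon)\rceil)$ and $\Gamma=32n_0\le C\tau\ell$. Every filter of a regular model is entrywise at least $\epsilon\pi$.

\begin{lemma}[Forgetting]\label{lem:forget}
Fix a regular model and a sequence of effective actions. Let $b_0,b_1,\dots$ be successive filters in the absence of hits, and put
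\[
R_j=(I-D_j)M+D_j\one\,b_{j+1},\qquad R_{l:j}=R_l\cdots R_{j-1}.
\]
Then $\sum_{j\ge l}\|uR_{l:j}\|\le\Gamma\|u\|$ for every $l$ and every $u$ with $u\one=0$.
\end{lemma}
\begin{proof}
The matrices $R_j$ are stochastic. It suffices to show that any two rows of a product of $n=n_0$ consecutive ones are within total variation distance $31/32$. By shifting indices, we consider $R_{0:n}$. From \eqref{eq:filter} we have $b_jR_j=b_{j+1}$, and induction gives
\begin{equation}\label{eq:rows}
e_xR_{0:j}=e_xF_{0:j}+(1-e_xF_{0:j}\one)\,b_j .
\end{equation}
Call $x$ \emph{exposed} if $e_xF_{0:n}\one\le7/8$, and \emph{sheltered} otherwise. By \eqref{eq:rows}, the row of an exposed state dominates $b_n/8$. A sheltered state satisfies $\TV(e_xR_{0:j},e_xM^j)\le1/8$ for all $j\le n$. Two exposed rows are thus within $7/8$, and two sheltered rows are within $1/8+1/8+1/16$.

For the remaining case, let $x$ be sheltered and put $h=4\tau$. We have $e_xM^hF_{h:n}\one\ge7/8$, so $\pi F_{h:n}\one\ge7/8-1/16>1/2$. Since $b_h\ge\epsilon\pi$, it follows that
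\[
\prod_{g=2}^{n/h}b_{(g-1)h}F_{(g-1)h:gh}\one=b_hF_{h:n}\one>\epsilon/2 .
\]
The product has $\lceil\log_2(2/\epsilon)\rceil$ factors, so one of them is at least $1/2$. Let $j=gh$ for that factor. By \eqref{eq:escape} and \eqref{eq:mix},
\[
\TV(b_j,e_xR_{0:j})\le\TV(b_j,b_{j-h}M^h)+\TV(b_{j-h}M^h,e_xM^j)+\tfrac18\le\tfrac12+\tfrac1{16}+\tfrac18=\tfrac{11}{16}.
\]
Applying $R_{j:n}$ preserves this bound. The row of $x$ therefore shares mass at least $5/16$ with $b_n$, and hence at least $5/128>1/32$ with every exposed row.
\end{proof}

Now fix a policy and an object whose true model $\theta^*$ is regular. Stars mark quantities of $\theta^*$. For a regular model $\theta$ and an interval $\mathcal T\subseteq[T]$ with first slot $t_0$, define
\[
\Delta_t(\theta)=\|b^\theta(t)Q^\theta_{a_t}-b^*(t)Q^*_{a_t}\|\le2,\qquad \mathcal E_{\mathcal T}(\theta)=\E\Big[\sum_{t\in\mathcal T}\Delta_t(\theta)\,\Big|\,\mathcal G_{t_0}\Big].
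\]
The two models may have different state spaces. Vectors supported on $[S]$ are regarded as vectors on either space. Let $w_y^\theta$ be column $y$ of the pair table \eqref{eq:table}.

\begin{lemma}[Linearization]\label{lem:linear}
There is a $\mathcal G_{t_0}$-measurable seminorm $\psi_{\mathcal T}\le2T^2\|\cdot\|_\infty$ on $\mathbb R^J$ with the following property. For every regular $\theta$, the quantity $\mathcal N_{\mathcal T}(\theta)=\sum_{y\in[S]}\psi_{\mathcal T}(w_y^\theta-w_y^*)$ satisfies
\begin{equation}\label{eq:two}
\mathcal N_{\mathcal T}(\theta)\le5\tau\,\mathcal E_{\mathcal T}(\theta)+9\tau,\qquad \mathcal E_{\mathcal T}(\theta)\le3\Gamma\big(\mathcal N_{\mathcal T}(\theta)+6\tau\big).
\end{equation}
If $t_0=1$, then also $\mathcal E_{\mathcal T}(\theta)\le3\Gamma(\mathcal N_{\mathcal T}(\theta)+8\epsilon T^2)$.
\end{lemma}
\begin{proof}
A \emph{run} starts at $t_0$, and at each later slot of $\mathcal T$ that follows a hit. Its \emph{root} $x$ is the state seen at that hit. The first run has root $0$.

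Condition on $\mathcal G_t$ at the start $t$ of a run. Follow the blind continuation to the end of $\mathcal T$, indexing its slots by $j=0,1,\dots$. Let $\rho_j$ be the true probability of no hit before $j$. Let $f_j(y)$ be the true probability that the first hit occurs at $j$ in state $y$. Neither depends on $\theta$. Let $M,D_j,b_j,\mu_x$ refer to $\theta$, and define the signed filter by
\[
c_0=\mu_x,\qquad c_{j+1}=(c_j-f_j)M .
\]
Put
\[
v_j=\rho_jb_jD_j-f_j,\qquad z_j=c_jD_j-f_j,\qquad u_j=c_j-\rho_jb_j .
\]
Slot $j$ belongs to the run with probability $\rho_j$. Therefore $\mathcal E_{\mathcal T}(\theta)=\E[\sum_{\rm runs}\sum_j\|v_j\|\mid\mathcal G_{t_0}]$. Define $\mathcal Z(\theta)$ by the same formula with $z_j$ in place of $v_j$.

\emph{Comparison of $v$ and $z$.} We have $c_j\one=\rho_j$, so $u_j\one=0$. Also $u_0=0$, except possibly in the first run when $t_0>1$, where $\|u_0\|\le2$. From $\rho_{j+1}=\rho_j(1-b_jD_j\one)+v_j\one$ and \eqref{eq:filter},
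\[
\rho_{j+1}b_{j+1}=\rho_jb_j(I-D_j)M+(v_j\one)\,b_{j+1}.
\]
Subtract this from $c_{j+1}$, and then substitute $v_j=z_j-u_jD_j$. We obtain two forms of the same recursion:
\begin{align}
u_{j+1}&=u_jM+v_j(M-\one b_{j+1}),\label{eq:rec1}\\
u_{j+1}&=u_jR_j+z_j(M-\one b_{j+1}).\label{eq:rec2}
\end{align}
For any $v$, the vector $v(M-\one b_{j+1})$ sums to zero and has norm at most $2\|v\|$. Unroll \eqref{eq:rec1} using \eqref{eq:mix}, and \eqref{eq:rec2} using Lemma \ref{lem:forget}. This gives
\[
\sum_j\|u_j\|\le2\tau\Big(\|u_0\|+2\sum_j\|v_j\|\Big),\qquad \sum_j\|u_j\|\le\Gamma\Big(\|u_0\|+2\sum_j\|z_j\|\Big).
\]
Since $\|z_j-v_j\|\le\|u_j\|$, summing over runs yields
\begin{equation}\label{eq:ez}
\mathcal Z(\theta)\le5\tau\,\mathcal E_{\mathcal T}(\theta)+4\tau,\qquad\mathcal E_{\mathcal T}(\theta)\le3\Gamma\mathcal Z(\theta)+2\Gamma .
\end{equation}
The additive terms are absent if $t_0=1$. In particular $\mathcal Z(\theta^*)\le4\tau$, and $\mathcal Z(\theta^*)=0$ if $t_0=1$.

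\emph{Linearity in the table.} Expanding the signed filter gives
\[
c_jD_j=\mu_xM^jQ_{a_j}-\sum_{l<j}\sum_{y\in[S]}f_l(y)\,\mu_yM^{j-l-1}Q_{a_j}.
\]
The coefficients do not depend on $\theta$, and their absolute values sum to at most $2$. Replace every exponent larger than $H$ by $H$. By \eqref{eq:mix}, this changes the vector by at most $4\epsilon$ in norm. The result equals $\phi_jW^\theta$ for a row vector $\phi_j\in\mathbb R^J$ that does not depend on $\theta$ and has $\|\phi_j\|\le2$. If $a_j=0$, then $\phi_j=0$. Define
\[
\psi_{\mathcal T}(w)=\E\Big[\sum_{\rm runs}\sum_j|\phi_jw|\,\Big|\,\mathcal G_{t_0}\Big].
\]
The double sum has at most $T^2$ terms, which gives the stated bound on $\psi_{\mathcal T}$. The vector $z_j(\theta)-z_j(\theta^*)$ is within $8\epsilon$ of $\phi_j(W^\theta-W^*)$, so
\[
|\mathcal N_{\mathcal T}(\theta)-\mathcal Z(\theta)|\le\mathcal Z(\theta^*)+8\epsilon T^2 .
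\]
As $8\epsilon T^2\le1$, all three claims now follow from \eqref{eq:ez}.
\end{proof}

\begin{lemma}\label{lem:potential}
Let $\psi_1,\dots,\psi_G$ be seminorms on $\mathbb R^J$ with $\sum_g\psi_g\le A\|\cdot\|_\infty$. Put $\Psi_g=\|\cdot\|_\infty+\sum_{g'<g}\psi_{g'}$ and $\kappa_g=\max\{\psi_g(w):\Psi_g(w)=1\}$. Then
\[
\sum_g\min\{1,\kappa_g\}\le6J\log(1+A).
\]
\end{lemma}
\begin{proof}
Let $Z_g=\int e^{-\Psi_g(w)}dw$, and consider the density $e^{-\Psi_g}/Z_g$. Suppose that $\kappa_g>0$, and let $w_0$ attain it. On each line $\{w+xw_0:x\in\mathbb R\}$, the conditional density of $x$ has a $1$-Lipschitz logarithm and is therefore at most $1/2$. By the triangle inequality, the set of $x$ with $\psi_g(w+xw_0)\le\kappa_g/2$ has diameter at most $1$. So $\psi_g\le\kappa_g/2$ with probability at most $1/2$, and
\[
Z_{g+1}/Z_g\le\tfrac12(1+e^{-\kappa_g/2})\le e^{-\min\{1,\kappa_g\}/6}.
\]
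This also holds if $\kappa_g=0$. Multiply over $g$ and use $Z_{G+1}\ge(1+A)^{-J}Z_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We have $J\le CKS\tau\ell$ and $S^2\le\beta\le CKS^2\tau\ell^2$. If $\beta>T$, the trivial bound $NT\le N\sqrt{\beta T}$ suffices. So assume $\beta\le T$. Then $m\le2\sqrt{T/\beta}$, and the number of blocks is $G\le2\sqrt{\beta T}$.

\emph{Step 1: Reduction to models in $\Theta$.} In each true model, replace $(\mu_0,M,q)$ by
\[
\big((1-\epsilon)\mu_0+\epsilon\pi,\ (1-\epsilon)M+\epsilon\one\pi,\ (1-\epsilon)q\big).
\]
This preserves $\pi$ and Assumption \ref{as:mix}, and the new model is regular. By coupling, under any policy the law of the history changes by at most $2NT\epsilon$ in total variation.

Next replace the models, one object at a time, by the members of $\Theta$ whose tables lie in the same cubes. Consider one replacement of $\theta^*$ by $\theta$. Coupling the observations slot by slot, given $\omega$, shows that the law of the history changes by at most $\E\,\mathcal E_{[T]}(\theta)$. Here $\mathcal N_{[T]}(\theta)\le2ST^2\epsilon$. The last claim of Lemma \ref{lem:linear} therefore bounds the change by $30\Gamma ST^2\epsilon$.

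Since $\Gamma\le C\tau\epsilon^{-1/2}$, the total change is at most $C/T$. The expected reward of every policy thus moves by at most $CN$, and so does the regret. From now on we assume that every true model $\theta_i$ lies in $\Theta$.

\emph{Step 2: A good event.} Fix an object, with true model $\theta^*$, and fix $\theta\in\Theta$. For block $g$, write $\mathcal E_g,\mathcal N_g,\psi_g$ for the quantities in Lemma \ref{lem:linear}. Let $Y_g(\theta)\in[0,2m]$ be the sum of $\Delta_t(\theta)$ over the block. The following are nonnegative supermartingales that start at $1$:
\[
\frac{\Lambda_t(\theta)}{\Lambda_t(\theta^*)},\qquad
\sqrt{\frac{\Lambda_t(\theta)}{\Lambda_t(\theta^*)}}\,\exp\Big(\frac18\sum_{t'<t}\Delta_{t'}(\theta)^2\Big),\qquad
\exp\sum_{g'<g}\Big(\frac{\mathcal E_{g'}(\theta)}{4m}-\frac{Y_{g'}(\theta)}{2m}\Big).
\]
For the second, use $\sum_o\sqrt{P(o)P'(o)}\le1-\TV(P,P')^2/2$. For the third, use $e^{-x}\le1-x/2$ on $[0,1]$. By Ville's inequality, each of them ever exceeds $e^\beta$ with probability at most $e^{-\beta}$. By Hoeffding's inequality, the probability that $p_k\notin\mathcal I_k$ for some source and block is at most $2KTe^{-2\beta}$.

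Call the outcome \emph{good} if none of these events occurs, for any object and any $\theta\in\Theta$. Its complement has probability at most $3N|\Theta|e^{-\beta}+2KTe^{-2\beta}\le1/T$. On the good event, the true instance is always a candidate in Algorithm \ref{alg}.

Let $\tilde\theta_g$ be the model selected for our object in block $g$, which starts at slot $t$. It satisfies $\Lambda_t(\tilde\theta_g)\ge e^{-\beta}\Lambda_t(\theta^*)$. On the good event, the second supermartingale gives $\sum_{t'<t}\Delta_{t'}(\tilde\theta_g)^2\le12\beta$. The third one and the Cauchy--Schwarz inequality then give
\begin{equation}\label{eq:past}
\sum_{g'<g}\mathcal E_{g'}(\tilde\theta_g)\le2\sqrt{12\beta T}+4m\beta\le15\sqrt{\beta T}.
\end{equation}

\emph{Step 3: Total prediction error.} Put $\gamma=100\tau\sqrt{\beta T}$, and define $\Psi_g,\kappa_g$ as in Lemma \ref{lem:potential}. On the good event, \eqref{eq:past} and the first inequality in \eqref{eq:two} give
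\[
\sum_y\Psi_g(w_y^{\tilde\theta_g}-w_y^*)\le S+\sum_{g'<g}\mathcal N_{g'}(\tilde\theta_g)\le S+75\tau\sqrt{\beta T}+9\tau G\le\gamma .
\]
Hence $\mathcal N_g(\tilde\theta_g)\le\kappa_g\gamma$. We also have $\mathcal N_g(\tilde\theta_g)\le10\tau m+9\tau\le\gamma$. Lemma \ref{lem:potential} with $A=2T^3$ yields $\sum_g\mathcal N_g(\tilde\theta_g)\le CJ\ell\gamma$.

Now apply the second inequality in \eqref{eq:two}. The model $\tilde\theta_g$ is determined at the start of its block, and the complement of the good event contributes at most $2$ in expectation. Therefore
\begin{equation}\label{eq:pred}
\E\sum_gY_g(\tilde\theta_g)=\E\sum_g\mathcal E_g(\tilde\theta_g)\le C\,\Gamma J\ell\tau\sqrt{\beta T}\le CK^{3/2}S^2\tau^{7/2}\ell^4\sqrt T .
\end{equation}

Next consider the channel, and let $\tilde p(t)$ be the vector in use in slot $t$. Source $k$ is used at most $2m$ times in blocks that begin with $T_k<m$. In any other block, its $j$th use overall has $j\le2T_k$. On the good event, the error at that use is at most $2\sqrt{2\beta/j}$. Summing gives
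\begin{equation}\label{eq:chan}
\E\sum_t|\tilde p_{k(t)}(t)-p_{k(t)}|\le2Km+6\sqrt{\beta KT}+1 .
\end{equation}

\emph{Step 4: Regret.} Let block $g$ have first slot $t_g$ and length $n_g$, and let $\tilde\nu_g$ be the selected instance. In this block the true oracle earns, in expectation, at most $\sup_sV^\nu_{n_g}(s)$. By Theorem \ref{thm:oracle}, this is at most $V_{n_g}^\nu(s^\nu(t_g))+NB$. On the good event, optimism gives $V_{n_g}^\nu(s^\nu(t_g))\le V_{n_g}^{\tilde\nu_g}(s^{\tilde\nu_g}(t_g))$.

Telescope \eqref{eq:dp} for $\tilde\nu_g$ along the block. The predicted value minus the expected reward of OT is an expected sum of one-slot terms. Each term is the difference between the expectations of the next value of $V^{\tilde\nu_g}$ under the predicted and the true laws of the next observation.

To bound such a term, first replace the delivery probability by the true one. By Theorem \ref{thm:oracle} applied to $\tilde\nu_g$, this costs at most $NB|\tilde p_{k(t)}(t)-p_{k(t)}|$. Given $a_t$, both observation laws are products over objects. Replace their factors one at a time. The observation of object $i$ affects only coordinate $i$, so its factor costs at most $B\Delta_{i,t}(\tilde\theta_{i,g})$. Thus
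\[
\mathcal R_{\rm OT}(T)\le CN+NBG+NB\,\E\sum_t|\tilde p_{k(t)}(t)-p_{k(t)}|+B\sum_{i=1}^N\E\sum_gY_{i,g}(\tilde\theta_{i,g}).
\]
Substituting \eqref{eq:pred}, \eqref{eq:chan} and $B=CS\tau(\tau+L)$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
Let every object start at state $1$, let every transition lead to state $1$, and let $q_k(1)=1$ for all $k$. The feedback is then that of a Bernoulli bandit with means $p_k$.

As in \cite{fatale,gudwani}, generate all channel states in a slot from one uniform variable. Compare $\mathcal P$ with the policy that always uses a source with the largest delivery probability $p^*$. Whenever $\mathcal P$ delivers, so does this policy. By induction, its reward for each object is never smaller. After a slot in which only this policy delivers, its reward is larger by at least $1-d$ per object. Hence
\[
\mathcal R_{\mathcal P}(T)\ge(1-d)N\,\E\sum_{t=1}^{T-1}(p^*-p_{k(t)}).
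\]
For $n\ge K\ge2$, every policy has expected regret at least $c\sqrt{Kn}$ over $n$ rounds on some $K$-armed Bernoulli bandit \cite[Theorem 5.1 and its proof]{auer}. Take $n=T-1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:hard}}
\begin{proof}
We first prove (a). The visible states are $\mathsf s,\mathsf f_0,\mathsf f_1$. The blind states are $(j,\xi,z)$, with \emph{level} $j\in[\tau]$ and $\xi,z\in\{0,1\}$. The chain starts at $\mathsf s$. From every state it resets to $\mathsf s$ with probability $1/\tau$. Otherwise it draws a fresh fair bit $\xi'$ and moves as follows:
\[
\mathsf s\to(1,\xi',\xi'),\qquad (j,\xi,z)\to(j+1,\xi',z\oplus\xi')\ \ (j<\tau),\qquad(\tau,\xi,z)\to\mathsf f_z,\qquad\mathsf f_z\to\mathsf s .
\]
Assumption \ref{as:mix} holds because $(1-1/\tau)^\tau\le1/2$.

The instances are indexed by a word $\sigma\in[K]^\tau$. In state $(j,\xi,z)$, source $\sigma_j$ delivers with probability $\xi$, and every other source delivers with probability $1/2$. In visible states all sources deliver. Every source detects $\mathsf s$. Source $k$ detects $\mathsf f_z$ if $k\equiv z\pmod 2$, and misses it otherwise.

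A \emph{round} begins at each visit to $\mathsf s$, which is always observed. It is \emph{complete} if it reaches $\mathsf f_0$ or $\mathsf f_1$ by slot $T-1$. The \emph{word} of a complete round lists the sources used at levels $1,\dots,\tau$. Let $Z$ count the complete rounds, and let $Z_\sigma$ count those with word $\sigma$.

Under every policy, the delivery bits at blind states are independent fair bits. The reward produced at a final state lasts for one slot, because the next state is $\mathsf s$. The expected total reward is therefore a policy-independent constant plus the expected number of hits at final states by slot $T-1$.

The oracle plays $\sigma$, reads all the bits, and hits every final state. In a round with any other word, the bit at the first mismatched level affects no observation before the final state. The parity is then uniform given the history, and the final state is hit with probability $1/2$. Consequently
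\[
\mathcal R_{\mathcal P}(T)\ge\tfrac12\,\E_\sigma[Z-Z_\sigma].
\]
We have $Z\le T/\tau$. In every slot the chain is at $\mathsf s$ with probability at least $1/\tau$, and $(1-1/\tau)^{\tau+1}\ge1/8$. So
\[
\E_\sigma Z\ge\frac{T-\tau-2}{8\tau}\ge\frac T{16\tau}.
\]

Let $\Prob_0$ describe the system in which the delivery bits at blind states and the indices of the final states are all independent fair bits. The history has the same law under $\Prob_0$ and $\Prob_\sigma$ until just before the final observation of the first complete round with word $\sigma$. Thus $\Prob_\sigma(Z_\sigma\ge1)=\Prob_0(Z_\sigma\ge1)$. These probabilities sum over $\sigma$ to at most $T/\tau$. Some $\sigma$ therefore has
\[
\Prob_\sigma(Z_\sigma\ge1)\le\frac{T}{\tau K^\tau}\le\frac1{32}.
\]
For this word, $\E_\sigma Z_\sigma\le T/(32\tau)$, and the regret is at least $T/(64\tau)$.

For (b), let every update be delivered. At blind states, let the extra bit have the law of the delivery bit above. Elsewhere, let it be $0$. The same argument applies.
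\end{proof}

\end{document}
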